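# Polynomial Time Inclusions of the Subdifferential of a Fixed Tame Programmable Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval methods for nonsmooth optimization need boxes that contain the Clarke subdifferential. The boxes produced by interval evaluation of a program need not become sharp as the argument shrinks. We fix a bounded domain and a locally Lipschitz function given by a finite program with rational constants, arithmetic, comparisons and elementary functions. We assume that the program is tame, that is, the arguments of sine and cosine stay bounded on bounded sets. Then the box hull of the subdifferential over any rational subbox can be enclosed, with tolerance $2^{-p}$ in argument and value, in time polynomial in $p$ and the length of the input. With the same tolerance and cost one can enclose a local minimizer or exclude its existence. These results follow from a general theorem: every bounded set definable without parameters from the exponential function and the arctangent is computable in polynomial time. No transcendence conjecture is used, but the algorithm and the polynomial depend on the function. For programs without trigonometric functions, the algorithm can be generated automatically if and only if the theory of the real exponential field is decidable. Without tameness, a convergent computable inclusion need not exist, even in one variable.

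**Key words:** Interval methods, Nonsmooth optimization, Subdifferential, Order of inclusion, Real exponential field

**AMS subject classification:** 65G40, 90C26, 49J52, 03C64, 03D78

## 1. Introduction

Let $f:\mathbf R^n\to\mathbf R$ be locally Lipschitz, and let $\partial f(Y)$ be the union of the Clarke subdifferentials [4] at the points of a box $Y$. We ask how accurately, and at what cost, one can compute a box

$$F'(Y)\supseteq\partial f(Y).$$

Görges and Ratschek [12] based a method for local minimization on such boxes. Its local phase takes descent directions from $F'(Y)$, and its global phase tries to prove that a small box contains a local minimizer. They treat programmable functions and obtain $F'(Y)$ by enclosing the gradient of every branch that cannot be excluded; see also [14]. They observe that the overestimation tends to zero in their examples, and they point out that a theory of its order is missing [12, Remark 6.1]. Their global phase may also stop without a decision, for instance at flat pieces or clusters of minimizers [12, Section 3, case (iii)].

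Two examples show what such a theory has to cope with. For the program $\max\{x,0\}-\max\{-x,0\}$, the branches give $F'(Y)=[0,2]$ whenever $0\in\operatorname{int}Y$, although $f(x)=x$. Hence branches that have no interior must be discarded. On the other hand, let

$$f(x,y)=\min\{\max\{y,0\},\ \exp(-\exp(1/x^2))\},\qquad f(0,y)=0.$$

Then $(0,1)\in\partial f(2^{-p},0)$. The branch responsible is so thin that its interior points near $(2^{-p},0)$ need doubly exponentially many binary digits. Hence branches cannot be discarded merely because subdivision fails to find them.

By a *program* we mean a finite computation tree built from rational constants, $+,-,\times,/$, the functions $\sqrt{\ }$, $\exp$, $\log$, $\sin$, $\cos$, $\arctan$, and comparisons. Each operation must be defined on the inputs that reach it. The program is *tame* if the arguments passed to $\sin$ and $\cos$ stay bounded on every bounded set of inputs. Division, $\log$ and $\exp$ may be used arbitrarily close to their singularities, and both examples are tame.

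We write $w(Y)$ for the largest edge length of a box, $\Box S$ for the box hull of a set $S\subseteq\mathbf R^m$, and $S^\eta=S+[-\eta,\eta]^m$. Throughout, $\eta=2^{-p}$ with an integer $p\ge1$. *Polynomial time* means Turing time polynomial in $p$ and the bit length of the other inputs. Our results are the following.

(i) Fix a locally Lipschitz $f$ with a tame program, and a rational box $X$. For rational boxes $Y\subseteq X$, one can compute in polynomial time a box $F'$ with

$$\partial f(Y)\subseteq F'\subseteq(\Box\,\partial f(Y^\eta))^\eta. \tag{1}$$

In polynomial time one can also either prove that $Y$ contains no local minimizer, or find a subbox of $Y^\eta$ of width at most $\eta$ that contains one. No regularity or isolation is assumed (Theorem 4.3).

(ii) Behind this is a theorem on any fixed bounded set $A$ defined by a first-order formula in $+,\times,<,\exp,\arctan$. In polynomial time one can establish one of the statements $A\cap Y=\emptyset$ and $A\cap Y^\eta\ne\emptyset$. The quantifiers may alternate and range over all of $\mathbf R$ (Theorem 4.2).

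(iii) For programs without trigonometric functions, a single algorithm achieves (i) for all $p$ beyond a threshold that depends on the program and $X$. An algorithm that achieves (1) for all such programs and all $p$ exists if and only if the theory of $(\mathbf R,+,\times,<,\exp)$ is decidable (Theorem 5.1). The latter question is Tarski's exponential function problem.

(iv) Some programmable locally Lipschitz function of one variable, with a program that is not tame, has no computable inclusion of $\partial f$ whose overestimation tends to zero (Theorem 6.1).

The polynomials in (i) to (iii) depend on the program or formula, and we make no claim of practical efficiency. If the program is part of the input, tests for differentiability and stationarity are hard already for piecewise affine functions [2, 24].

Differentiation along a program can produce values outside the subdifferential [3], and interval semantics for derivatives inherit the overestimation of the chain rule [22]. The method of Khan and Barton [15] gives single generalized derivatives, not inclusions. For semialgebraic sets, (ii) follows from real quantifier elimination [19]. Maximizing a fixed polynomial time computable function is known to be easy in the analytic case and can be NP-hard in the $C^\infty$ case [13, 16].

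For transcendental formulas, Macintyre and Wilkie [17] obtain decidability from Schanuel's conjecture. The algorithms surveyed by Gabrielov and Vorobjov [9] use an oracle for solvability. Gao, Avigad and Clarke [10] need neither, but they bound the quantifiers and perturb the formula, so they cannot tell a very thin branch from an empty one. We know of no earlier polynomial bound for all sets defined with the unrestricted exponential function.

Our proof rests on the model theory developed in [6, 7, 8, 20, 25]. In particular, the use of truncated logarithmic-exponential series comes from [7, 20]. We truncate at the scale that polynomially many digits can resolve. This yields both solutions of moderate size and a polynomial error bound for approximate solutions.

Section 2 contains the algorithm for (ii) and Section 3 the one for (i). Their correctness is proved in Section 4. Sections 5 and 6 deal with (iii) and (iv).

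## 2. The box test (how to locate a definable set)

Let $\mathcal R_0$ be the ordered real field with $\exp$ and $\arctan$ restricted to $[0,1]$, both being $0$ elsewhere. Let $\mathcal R=(\mathcal R_0,\exp)$. Unless stated otherwise, *definable* means first-order definable in $\mathcal R$ without parameters. The full arctangent is definable in $\mathcal R_0$, and so are $\sin$, $\cos$ and $\exp$ on bounded rational intervals.

An *elementary system* in variables $z_1,\dots,z_N$ consists of one equation $Q(z)=0$ with $Q\in\mathbf Z[z]$ and finitely many equations

$$z_i=\exp z_j\qquad\text{or}\qquad z_i=\arctan z_j\quad(0\le z_j\le1).$$

Its *residual* $\rho(z)$ is the largest absolute difference between the two sides of an equation. For $R\ge2$, let $B(R)$ be the box on which $|z_i|\le R$ for all $i$, every argument of $\exp$ has modulus at most $\log_2R$, and every argument of $\arctan$ lies in $[0,1]$.

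A *description* of a bounded set $A\subseteq\mathbf R^m$ consists of finitely many elementary systems and positive integers $M,C,q_0$. The variables of each system are $z=(x,r,y)$ with $x\in\mathbf R^m$ and $r\in\mathbf R$. We require three properties.

**(D1)** For every solution $(x,r,y)$ of one of the systems, some $a\in A$ satisfies $\|x-a\|_\infty<r$.

**(D2)** For every real $t\ge2^{q_0}$ and every $a\in A$, one of the systems has a solution $(x,1/t,y)\in B(t^M)$ with $\|x-a\|_\infty\le1/t$.

**(D3)** For each system and every real $R\ge2^{q_0}$, every $z\in B(R)$ with $\rho(z)\le R^{-C}$ is within $1/R$ of a solution, in the maximum norm.

Theorem 4.1 shows that every bounded definable set has a description. The following algorithm has one built in.

**ALGORITHM 2.1.** (box test)

INPUT: A rational box $Y\subseteq\mathbf R^m$, possibly degenerate, and $p$.

*Step 1 (Scales).* Set $q:=\max\{p+2,q_0\}$, $t:=2^q$, $R:=t^M$.

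*Step 2 (Polynomial approximation).* In each system, replace $\exp$ and $\arctan$ by rational polynomials with error at most $R^{-C}/2$ on $[-Mq,Mq]$ and $[0,1]$, respectively. Let $\tilde\rho$ be the new residual.

*Step 3 (Algebraic decision).* Decide exactly whether, for one of the systems, some $z=(x,r,y)$ satisfies

$$z\in B(R),\qquad x\in Y^{1/t},\qquad r=1/t,\qquad\tilde\rho(z)\le R^{-C}/2. \tag{2}$$

*Step 4 (Answer).* If so, answer NEAR. Otherwise answer EMPTY.

**REMARK 2.1.** The answer EMPTY will mean $A\cap Y=\emptyset$, and NEAR will mean $A\cap Y^\eta\ne\emptyset$. If both hold, either answer may occur. This is the usual notion of computing a set in computable analysis. The passage from $Y$ to $Y^\eta$ amounts to an outward rounding of the argument.

## 3. The inclusions (how to get subdifferentials and local minimizers)

Fix $f$ and a rational box $X$. We consider four tasks. In the first three, the input is $p$ and a rational box $Y\subseteq X$.

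(a) Find a rational interval $F$ with $f(Y)\subseteq F\subseteq f(Y)^\eta$.

(b) Find a rational box $F'$ with (1).

(c) Either establish that $Y$ contains no local minimizer of $f$, or find a rational box $V\subseteq Y^\eta$ with $w(V)\le\eta$ that contains one.

(d) Given rational $x\in X$ and $\epsilon,\delta\in(0,1]$, either establish that

$$\min\{\|g\|:g\in\operatorname{conv}\partial f(\{x\}^{2\epsilon})\}\le\delta,$$

or find a rational $d$ with $\|d\|\le1$ and $g^Td\le-\delta/2$ for all $g\in\partial f(\{x\}^\epsilon)$. Here $\|\cdot\|$ is the Euclidean norm.

Each task will be reduced to minimizing the last coordinate over a bounded definable set $A\subseteq\mathbf R^m$.

**ALGORITHM 3.1.** (lower bound and enclosure of a point)

INPUT: A rational box $W\subseteq\mathbf R^m$ and $p$.

*Step 1 (Initial test).* Let $\ell$ be the least integer with $(w(W)+1)2^{-\ell}\le\eta/4$. Let $\eta'$ be the largest power of two not exceeding $\eta/(8(m\ell+1))$. All box tests use the tolerance $\eta'$. If the test answers EMPTY for $W$, report this and STOP.

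*Step 2 (Lower bound).* Let $[s,s']$ be the last component of $W$. Repeat $\ell$ times: put $c:=(s+s')/2$ and test $W\cap\{z_m\le c\}$; set $s:=c$ if the answer is EMPTY, and $s':=c$ otherwise.

*Step 3 (Enclosure).* Set $V:=(W\cap\{z_m\le s'\})^{\eta'}$. Repeat $m\ell$ times, taking the coordinates in cyclic order: halve $V$, choose a half $V_1$ with answer NEAR, and set $V:=V_1^{\eta'}$. Return $s$ and $V$.

**REMARK 3.1.** If $w(Y)>0$ and $\eta\le w(Y)^\alpha$, task (a) gives an inclusion of any prescribed order $\alpha$. Task (b) does the same for $\partial f$, up to an enlargement of $Y$ of that order. In particular, $F'\to\Box\,\partial f(x)$ when $Y\ni x$ shrinks to $x$ and $\eta\to0$, since $\partial f$ is upper semicontinuous.

**REMARK 3.2.** Task (d) can replace the stopping test and the choice of direction in [12, Algorithm 2.1]. By Lebourg's mean value theorem [4], the step from $x$ to $x+\epsilon d$ lowers $f$ by at least $\epsilon\delta/2$. A stop certifies approximate stationarity in the sense of Goldstein [11]. Task (c) includes the situations in case (iii) of [12].

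## 4. Correctness results

We call a function *basic* if it is definable without parameters in $\mathcal R_0$, and we put $\log u=0$ for $u\le0$. The structure $\mathcal R_0$ is a reduct of the real field with restricted analytic functions. It is therefore o-minimal and polynomially bounded with rational exponents.

In a model of its theory, a subset $G$ closed under basic functions is an elementary submodel. We write $G\langle e\rangle$ for the closure of $G\cup\{e\}$ under these functions. By o-minimality, the type of $e\notin G$ over $G$ is determined by the cut that $e$ makes in $G$. We use the following published results.

**(T1)** In $\mathcal R_0$, every formula is equivalent to an existential one, without additional parameters. This is the First Main Theorem of [25] for the Pfaffian chain $(1+u^2)^{-1},\arctan u,\exp u$.

**(T2)** The structure $\mathcal R$ is o-minimal. Its theory has quantifier elimination in the language with $<$, all basic functions, $\exp$ and $\log$ [8, Theorem B].

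**(T3)** In a model of the theory of $\mathcal R_0$, let $v$ be the valuation whose ring consists of the elements bounded by an integer. If $G$ is an elementary submodel, then $v(G\langle e\rangle^\times)/v(G^\times)$ has dimension at most one over $\mathbf Q$ [5, Section 5].

**(T4)** The field $\mathbf T$ of logarithmic-exponential series is an elementary extension of the real field with restricted analytic functions and $\exp$, hence of $\mathcal R$ ([7]; see also [1, Appendix A]). Its elements are formal series with real coefficients and reverse well-ordered support in a divisible ordered group of monomials. The sign of a series is that of its leading coefficient, and initial segments of elements of $\mathbf T$ belong to $\mathbf T$. Restricted analytic functions are evaluated by Taylor expansion. The logarithm of a monomial contains only monomials greater than $1$.

**(T5)** A subfield of $\mathbf T$ that contains $\mathbf R$ and is closed under restricted analytic functions and roots of positive elements is an elementary substructure for the language of restricted analytic functions [6, Section 2]. It is then also one for the language of $\mathcal R_0$.

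For a definable set $D$, we denote by $D(\mathbf T)$ the set defined in $\mathbf T$ by the same formula.

The first lemma removes the exponential function, which is the source of very large intermediate values. Its proof adapts the embedding argument of [6, Section 4], which goes back to Ressayre [20]. A *logarithmic term* is a composition of basic functions and $\log$.

**LEMMA 4.1.** *Every definable set is the zero set of a logarithmic term.*

*Proof.* These zero sets form a Boolean algebra, since the indicator function of $\{0\}$ is basic. Let $a,a'$ be tuples in models of the theory of $\mathcal R$ at which the same logarithmic terms vanish. By the compactness theorem, it suffices to show that $a$ and $a'$ satisfy the same formulas.

The map $h(a)\mapsto h(a')$, for logarithmic terms $h$, is an isomorphism between ordered subfields closed under basic functions and $\log$, and it commutes with these functions. By Zorn's lemma it has a maximal extension $\sigma:G\to G'$ with the same properties. We claim that $G$ is closed under $\exp$.

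Suppose that $b\in G$ and $e=\exp b\notin G$. Put $e'=\exp\sigma(b)$. For positive $c\in G$, the four differences

$$c-e,\qquad\log c-b,\qquad\log\sigma(c)-\sigma(b),\qquad\sigma(c)-e'$$

have the same sign. So $e$ and $e'$ make corresponding cuts. Hence $\sigma$ extends to an isomorphism $G\langle e\rangle\to G'\langle e'\rangle$ that sends $e$ to $e'$ and commutes with basic functions.

We have $v(e)\notin v(G^\times)$. Otherwise $e=cu$ with $0<c\in G$ and $1/N\le u\le N$ for an integer $N$. Then $\log u=b-\log c$ is a bounded element of $G$. Since $\exp$ is basic on bounded intervals, this gives $u\in G$ and thus $e\in G$.

By (T3), every positive $k\in G\langle e\rangle$ therefore has the form $k=ce^\lambda u$, where $0<c\in G$, $\lambda\in\mathbf Q$, $u\in G\langle e\rangle$ and $1/N\le u\le N$ for some integer $N$. Thus

$$\log k=\log c+\lambda b+\log u.$$

As $\log$ is basic on $[1/N,N]$, we get $\log k\in G\langle e\rangle$ and $\sigma(\log k)=\log\sigma(k)$. This contradicts maximality and proves the claim.

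Since $\sigma$ commutes with $\log$, it also commutes with $\exp$. By (T2), it preserves all formulas. □

Fix a monomial $\xi\in\mathbf T$ larger than every real number. Call a monomial *moderate* if it lies between $\xi^{-N}$ and $\xi^N$ for some positive integer $N$. Let $\mathbf P$ be the set of series in $\mathbf T$ all of whose monomials are moderate; $N$ may depend on the monomial. Further, let

$$O=\{a:|a|\le\xi^N\text{ for some }N\},\qquad\mathfrak o=\{a:|a|\le\xi^{-N}\text{ for all }N\}.$$

Then $O$ is a ring containing $\mathbf P$, and $\mathfrak o$ is an ideal of $O$. For $a\in O$, let $\tau(a)$ be the initial segment of $a$ formed by its terms with moderate monomials.

**LEMMA 4.2.**

(i) *$\mathbf P$ is a field closed under $\log$, and it is an elementary substructure of $\mathbf T$ for the language of $\mathcal R_0$.*

(ii) *The map $\tau:O\to\mathbf P$ is a ring homomorphism with kernel $\mathfrak o$. It fixes $\mathbf P$ and preserves $\le$.*

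(iii) *If $|b|\le\log_2\xi$, then $\tau(\exp b)=\exp\tau(b)$. If $0\le b\le1$, then $\tau(\arctan b)=\arctan\tau(b)$.*

*Proof.* The moderate monomials form a divisible group. So $\mathbf P$ is a ring, and Taylor expansion shows that it is closed under restricted analytic functions. Write a positive $a\in\mathbf P$ as $c\,\mathfrak m(1+u)$ with real $c>0$, a moderate monomial $\mathfrak m$ and an infinitesimal $u\in\mathbf P$. The binomial series shows that $1/a$ and the positive roots of $a$ lie in $\mathbf P$. Hence (T5) applies. Moreover,

$$\log a=\log c+\log\mathfrak m+\log(1+u).$$

The first and last summands lie in $\mathbf P$. The monomials of $\log\mathfrak m$ exceed $1$, and they are at most $\xi$ because $|\log\mathfrak m|\le N\log\xi<\xi$. This proves (i).

We have $O=\mathbf P\oplus\mathfrak o$, and $\tau$ is the projection onto the subfield along the ideal. A nonzero $\tau(a)$ has the same leading term as $a$. This proves (ii).

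Let $|b|\le\log_2\xi$ and $a=\exp b$. Then $\xi^{-2}\le a\le\xi^2$, so $\tau(a)/a-1\in\mathfrak o$. Hence $\tau(a)>0$ and $\log\tau(a)-b\in\mathfrak o$. Since $\log\tau(a)\in\mathbf P$, it equals $\tau(b)$.

Finally, let $0\le b\le1$. Then $\arctan\tau(b)\in\mathbf P$ by (i). It differs from $\arctan b$ by an element of $\mathfrak o$, since $\arctan$ is Lipschitz. □

**LEMMA 4.3.** *Every definable set $D\subseteq\mathbf R^k$ is the union of the projections of the solution sets of finitely many elementary systems. They can be chosen so that each point of $D(\mathbf T)\cap\mathbf P^k$ extends to a solution of one of them with all coordinates in $\mathbf P$.*

*Proof.* Write $D=\{u:h(u)=0\}$ as in Lemma 4.1. Introduce a variable for each subterm of $h$, and distinguish for each logarithm whether its argument is positive. If it is, write $y_j=\log y_i$ as $y_i=\exp y_j$. Each case then consists of such equations and one formula $\varphi(u,y)$ of $\mathcal R_0$. If $u\in D(\mathbf T)\cap\mathbf P^k$, then by Lemma 4.2(i) the values $y$ of the subterms lie in $\mathbf P$, and the corresponding $\varphi(u,y)$ holds in $\mathbf P$.

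By (T1), we may take $\varphi$ existential. Name its subterms by new variables, distinguish whether the arguments of the restricted functions lie in $[0,1]$, and pass to disjunctive normal form. Replace conditions $a>0$, $a\ge0$ and $a\ne0$ by $ab^2=1$, $a=b^2$ and $ab=1$, with new variables $b$. In each conjunction, combine the polynomial equations into one sum of squares.

The result is a finite list of elementary systems. The transformations of $\varphi$ are valid in every model of the theory of $\mathcal R_0$. Applied in $\mathbf P$, they show that the additional variables can be taken from $\mathbf P$. □

**LEMMA 4.4.** *Let $S\subseteq\mathbf R^2$ be definable. Suppose that for every integer $N$ there are arbitrarily large $t$ such that $(t,s)\in S$ for some $s\ge t^N$. Then $(\xi,s)\in S(\mathbf T)$ for some $s$ larger than every $\xi^N$.*

*Proof.* For fixed $N$, the set of these $t$ is definable and unbounded above. By o-minimality it contains a half-line, so $\xi$ has the same property. Thus the fibre of $S(\mathbf T)$ over $\xi$ contains, for each $N$, an element that is at least $\xi^N$.

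If the fibre is unbounded above, choose $s>\exp\xi$ in it. Otherwise it has a supremum $s^*$ by o-minimality, and we choose $s>s^*/2$ in it. □

**THEOREM 4.1.** *Every bounded definable set $A\subseteq\mathbf R^m$ has a description.*

*Proof.* Apply Lemma 4.3 to

$$D=\{(x,r):\|x-a\|_\infty<r\text{ for some }a\in A\}.$$

The resulting systems satisfy (D1).

Suppose that (D2) fails for all $M$ and $q_0$. Let $S$ be the set of pairs $(t,s)$ with $t,s\ge2$ and the following property: for some $a\in A$, no system has a solution $(x,1/t,y)\in B(s)$ with $\|x-a\|_\infty\le1/t$. Lemma 4.4 gives such a point $a\in A(\mathbf T)$ for $t=\xi$ and some $s$ larger than every $\xi^N$.

Since $A$ is bounded, we can form $x=\tau(a)$ coordinatewise. The coordinates of $x-a$ lie in $\mathfrak o$, so

$$(x,1/\xi)\in D(\mathbf T)\cap\mathbf P^{m+1}.$$

By Lemma 4.3, this point extends to a solution $z$ with coordinates in $\mathbf P$. For some $N$, all nonzero coordinates have modulus between $\xi^{-N}$ and $\xi^N$. In particular, an equation $z_i=\exp z_j$ forces $|z_j|\le N\log\xi\le\log_2s$. Hence $z\in B(s)$, contrary to the choice of $a$.

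Now suppose that, for one of the systems, (D3) fails for all $C$ and $q_0$. Let $S$ be the set of pairs $(R,s)$ with $R,s\ge2$ such that some $z\in B(R)$ has $\rho(z)\le1/s$ and has no solution within distance $1/R$. Lemma 4.4 gives a point $z\in B(\xi)$ over $\mathbf T$ with $\rho(z)\in\mathfrak o$ and no solution within distance $1/\xi$.

Its coordinates lie in $O$. By Lemma 4.2,

$$Q(\tau(z))=\tau(Q(z))=0.$$

For every exponential equation of the system, the same lemma gives

$$\tau(z_i)-\exp\tau(z_j)=\tau(z_i-\exp z_j)=0.$$

The arctangent equations are treated in the same way, and their arguments stay in $[0,1]$. So $\tau(z)$ is an exact solution. Its distance from $z$ lies in $\mathfrak o$, a contradiction.

It remains to take the largest of the finitely many values of $C$ and of $q_0$. □

**THEOREM 4.2.** *Let $A$ be a fixed bounded definable set. With a description of $A$ built in, Algorithm 2.1 runs in polynomial time. If it answers* EMPTY*, then $A\cap Y=\emptyset$. If it answers* NEAR*, then $A\cap Y^\eta\ne\emptyset$.*

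*Proof.* On $B(R)$ we have $|\rho-\tilde\rho|\le R^{-C}/2$. If $a\in A\cap Y$, the solution provided by (D2) therefore satisfies (2), and the answer is NEAR.

Conversely, (2) implies $\rho(z)\le R^{-C}$. By (D3), there is a solution $(x',r',y')$ within $1/R\le1/t$ of $z$. Hence $x'\in Y^{2/t}$ and $r'\le2/t$. By (D1), $A$ meets $Y^{4/t}\subseteq Y^\eta$.

In Step 2, a Taylor polynomial of degree $O(q)$ suffices for $\exp$. For $\arctan$, integrate the first $O(q)$ terms of

$$\frac1{1+u^2}=\frac12\sum_{i\ge0}\Big(\frac{1-u^2}2\Big)^i,\qquad0\le u\le1.$$

So (2) is a fixed number of polynomial conditions in a fixed number of variables, with degrees $O(q)$ and coefficients of polynomial length. Solvability of such conditions is decidable in polynomial time [19]. □

**COROLLARY 4.1.** *For a fixed bounded definable set $A$, Algorithm 3.1 runs in polynomial time. Either it correctly reports $A\cap W=\emptyset$, or its output satisfies*

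$$a_m\ge s\quad\text{for all }a\in A\cap W, \tag{3}$$

$$A\cap V\ne\emptyset,\qquad V\subseteq W^\eta,\qquad w(V)\le\eta,\qquad z_m\le s+\eta\ \text{ for all }z\in V. \tag{4}$$

*Proof.* Step 2 maintains (3), as well as the answer NEAR for $W\cap\{z_m\le s'\}$. It ends with $s'-s\le\eta/4$.

Hence the first box $V$ meets $A$. If $V$ meets $A$, at least one half receives the answer NEAR, and the enlargement of any such half meets $A$ again. The enlargements add up to at most $(m\ell+1)\eta'\le\eta/8$ on each side, and each edge is halved $\ell$ times. This gives (4). The number of tests and the lengths of their inputs are polynomial. □

**THEOREM 4.3.** *Fix a locally Lipschitz function $f:\mathbf R^n\to\mathbf R$ with a tame program, and a rational box $X$. Then each of the tasks* (a)–(d) *can be carried out in polynomial time.*

*Proof.* By tameness, the restriction of $f$ to the enlarged box $X^4$ is definable. Being a local minimizer is a first-order condition. So is $g\in\partial f(x)$, which means

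$$g^Td\le\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}t\quad\text{for all }d.$$

Hence all sets $A$ below are bounded and definable. Let $L$ be an integer that bounds $|f|$ and the norms of the subgradients on $X^3$.

(a) Take $A=\{(x,f(x)):x\in X^1\}$ and $W=Y\times[-L,L]$, with a tolerance $\eta_1\le\eta/(1+nL)$. By (3), $s\le\min f(Y)$. By (4), some $x\in Y^{\eta_1}$ has $f(x)\le s+\eta_1$. The Lipschitz bound gives $\min f(Y)\le s+\eta$. The upper endpoint is obtained from $-f$.

(b) Take $A=\{(x,g_i):x\in X^1,\ g\in\partial f(x)\}$ and the same $W$. By (3), $s$ is a lower bound for the $i$th component of $\partial f(Y)$. By (4), some $g\in\partial f(Y^\eta)$ has $g_i\le s+\eta$. Doing this for $g_i$ and $-g_i$, $i=1,\dots,n$, gives (1).

(c) Let $A$ be the set of local minimizers of $f$ that lie in $X^1$, and take $W=Y$.

(d) Let $A$ consist of all $(x',r,d,c)$ with $x'\in X^1$, $0\le r\le2$, $\|d\|\le1$, $|c|\le L$ and

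$$g^Td\le c\quad\text{for all }g\in\partial f(\{x'\}^r).$$

Take $W=\{x\}\times\{2\epsilon\}\times[-1,1]^n\times[-L,L]$ and $\eta\le\min\{\epsilon/2,\ \delta/(2+2nL)\}$. Let $\mu$ be the minimal norm in $\operatorname{conv}\partial f(\{x\}^{2\epsilon})$. By separation, the least value of $c$ on $A\cap W$ is $-\mu$. If $s\ge-\delta$, then (3) gives $\mu\le\delta$.

Otherwise $V$ contains a point $(x',r,d',c)\in A$ with $c<-\delta+\eta$. Since $V\subseteq W^\eta$ and $2\eta\le\epsilon$, we have $\{x\}^\epsilon\subseteq\{x'\}^r$. Let $d$ be the point of least norm in the projection of $V$ to the $d$-coordinates. It is rational, $\|d\|\le\|d'\|\le1$, and $\|d-d'\|\le n\eta$. Hence

$$g^Td\le-\delta+\eta+nL\eta\le-\delta/2\quad\text{for all }g\in\partial f(\{x\}^\epsilon).\qquad\square$$

**REMARK 4.1.** Coefficients of the program can be treated as further coordinates in Corollary 4.1, provided the program is tame in all variables together. One algorithm for task (c) then serves all coefficient vectors in a fixed box. The coefficients are subject to the tolerance $\eta$ as well.

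## 5. About the automatic construction of the inclusions

Theorem 4.1 asserts that a description exists, but it does not say how to find one. We now determine what finding it requires. An *exp-log program* is a program without $\sin$, $\cos$ and $\arctan$. Let $T_{\exp}$ be the first-order theory of $(\mathbf R,+,\times,<,\exp)$, and let

$$\mathcal E_n=\mathbf Z[x_1,\dots,x_n,e^{x_1},\dots,e^{x_n}].$$

Every existential sentence can be brought effectively to the form $\exists x\ g(x)=0$ with $g\in\mathcal E_n$ for some $n$. We need two further results.

**(T6)** $T_{\exp}$ is axiomatized by a recursive set of sentences together with its existential sentences [17].

**(T7)** If $g\in\mathcal E_n$ has a real zero, then it has one that is a nonsingular zero of a square system $H=(H_1,\dots,H_n)$ with $H_i\in\mathcal E_n$ [25, Theorem 5.1].

Call a pair $(H,B)$ *certified* if a Newton–Kantorovich test, carried out with rational bounds, proves that $H$ has exactly one zero in the rational box $B$. Certified pairs can be enumerated, and the zero is computable from the pair. Every nonsingular zero has certified pairs with arbitrarily small $B$.

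**THEOREM 5.1.** *Consider exp-log programs of locally Lipschitz functions.*

(i) *There is a single algorithm, with the program, $X$, $Y$ and $p$ as input, that has the following property. For each program and $X$ there is a $p_0$ such that it carries out tasks* (a)–(c) *for all $p\ge p_0$ and all rational boxes $Y\subseteq X$. For these $p$ it runs in polynomial time, the polynomial depending on the program and $X$.*

(ii) *The following are equivalent.*

- *(α) $T_{\exp}$ is decidable.*
- *(β) Algorithms as in Theorem 4.3 can be computed from the program and $X$.*
- *(γ) Some algorithm, without any time bound, computes a rational box $F'$ with (1) from the program, $Y$ and $p$.*

*Proof.* The arguments of Section 4 remain valid if $\arctan$ is omitted everywhere. The algorithms of Theorem 4.3 are then determined by finite data, namely $L$ and descriptions of finitely many sets. Enumerate all candidates for these data. The correctness of a candidate, that is, the bound $L$ together with (D1)–(D3), is a sentence in the language of $T_{\exp}$. This sentence can be written down effectively, and some candidate is correct.

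(i) By (T7), $g$ has a zero if and only if it vanishes at the zero of some certified pair. The vanishing of a computable number is a $\Pi^0_1$ condition. So the true existential sentences form a $\Sigma^0_2$ set, and by (T6) so does $T_{\exp}$. Being complete, $T_{\exp}$ is $\Delta^0_2$. By the limit lemma [23], there are computable guesses for the truth value of each sentence that are eventually correct.

At stage $k$, select the first of the first $k$ candidates that is currently guessed to be correct, if there is one. The selection stabilizes at the first correct candidate. On input $p$, run this process for $p$ machine steps and use the last selection. This has the stated property.

(ii) If (α) holds, test the candidates until a correct one is found. This gives (β). Taking $X=Y$ shows that (β) implies (γ).

Assume (γ). By (T6) and completeness, it suffices to enumerate the $g\in\mathcal E_n$ that have a zero. For every certified pair $(H,B)$ and all positive integers $N,p$, put

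$$h(x)=|g(x)|-N\sum_i|H_i(x)|,\qquad f(x,u)=\min\{\max\{u,0\},\ \max\{h(x),0\}\}.$$

This $f$ is locally Lipschitz and has an exp-log program. Compute $F'$ for $Y=B\times\{0\}$, and accept $g$ if the last component of $F'$ does not contain $1$.

If $h(x)>0$ for some $x\in B$, then $\nabla f(x,u)=(0,\dots,0,1)$ for all small $u>0$, so this vector lies in $\partial f(x,0)$. Acceptance therefore implies $h\le0$ on $B$. Then $g$ vanishes at the zero of $H$ in $B$.

Conversely, let $g$ have a zero, and choose a zero $x^*$ and a system $H$ by (T7). Since $H$ is nonsingular at $x^*$, we have $h\le0$ on a neighbourhood of $x^*$ for large $N$. Choose a certified pair $(H,B)$ and $p$ so that $B^{2\eta}$ lies in this neighbourhood. Then $f=0$ on $B^{2\eta}\times\mathbf R$. By (1), $F'\subseteq[-\eta,\eta]^{n+1}$, and $g$ is accepted. □

**REMARK 5.1.** Schanuel's conjecture implies (α) [17]. Under that conjecture, the inclusions for exp-log programs can thus be generated automatically. Their existence and their running time do not depend on it.

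## 6. Unbounded arguments of the sine

Finally we show that tameness cannot be dropped. The use of sines to detect integers, and of a dense curve to reduce the number of variables, follows Richardson [21].

**THEOREM 6.1.** *There is a programmable locally Lipschitz function $f:\mathbf R\to\mathbf R$ with $\partial f(0)=[-\theta,\theta]$, where $\theta$ is not computable. For $Y_j=[-1/j,1/j]$, no algorithm produces rational intervals $F'_j\supseteq\partial f(Y_j)$ with*

$$w(F'_j)-w(\Box\,\partial f(Y_j))\to0.$$

*Proof.* Let $\theta=\sum_{i\in K}4^{-i}$, where $K$ is a recursively enumerable, nonrecursive set of positive integers. Then $0<\theta<1$, the rationals below $\theta$ can be enumerated, and $\theta$ is not computable.

By the Davis–Putnam–Robinson–Matiyasevich theorem [18], there is a polynomial $Q\in\mathbf Z[z_1,\dots,z_k]$ with the following property. Integers $z_1,z_2$ extend to an integer zero of $Q$ if and only if $z_2\ge1$ and $z_1/z_2<\theta$. Put

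$$G(z)=\min\{1,\ z_1/\max\{1,z_2\}\}-Q(z)^2.$$

At an integer zero of $Q$ we have $G=z_1/z_2$, and at other integer points $G\le0$. So the supremum of $G$ on $\mathbf Z^k$ is $\theta$.

The derivatives of $G$ grow at most polynomially. Hence there is a nonnegative integer polynomial $\Lambda$ with $|G(z)-G(z')|\le\Lambda(z)\sum_i|z_i-z_i'|$ whenever $\|z-z'\|_\infty\le1$. With $\pi=4\arctan1$, put

$$H(z)=\max\Big\{0,\ G(z)-\Lambda(z)\sum_i|\sin\pi z_i|\Big\}.$$

If $z'$ is a nearest integer point to $z$, then $|z_i-z_i'|\le|\sin\pi z_i|$. Thus $H(z)\le\max\{0,G(z')\}$, with equality at integer points. It follows that $\sup H=\theta$.

Consider the curve

$$\gamma(s)=(s\sin s^3,\ s\sin s^6,\ \dots,\ s\sin s^{3k}).$$

Every $z\in\mathbf R^k$ is a limit point of $\gamma(s)$ as $s\to\infty$. To see this, start from a large $s$. For $j=1,\dots,k$ in turn, increase $s$ until $\gamma_j(s)=z_j$. This takes at most one period of the phase $s^{3j}$, so the increase is $O(s^{1-3j})$. For $i<j$ we have $\gamma_i'=O(s^{3i})$, so the earlier coordinates change by $O(s^{-2})$.

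The function $h=H\circ\gamma$ is therefore locally Lipschitz, with $0\le h\le\theta$ and $\limsup_{s\to\infty}h(s)=\theta$. For some positive integer $m$, we have $h'(s)=O(s^m)$ almost everywhere on $[1,\infty)$. Put $q=m+2$ and

$$f(x)=\frac{x^{q+1}}q\,h(1/x)\sin(x^{-q})\quad\text{if }x>0,\qquad f(x)=0\quad\text{if }x\le0.$$

With $s=1/x$, we obtain

$$f'(x)=-h(s)\cos(s^q)+O(1/s)\quad\text{for almost all }x\in(0,1].$$

Since $f$ is continuous at $0$, it is locally Lipschitz. Over one period of the phase $s^q$, the value $h(s)$ changes by $O(s^{m+1-q})=O(1/s)$. So the essential upper and lower limits of $f'$ at $0$ are $\theta$ and $-\theta$, and $\partial f(0)=[-\theta,\theta]$.

By upper semicontinuity, $w(\Box\,\partial f(Y_j))\to2\theta$. The upper endpoints of intervals $F'_j$ as in the theorem would thus be computable upper bounds converging to $\theta$. Together with the enumeration from below, they would make $\theta$ computable. □
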